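# On the Size of Solution Functions: Sharp Approximation Rates and the Value of a Second Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a linear or quadratic program (LP/QP) must be for its solution function to approximate smooth functions of $d$ variables. Jin et al. (2023) reach accuracy $\epsilon$ on $C^2$ with one LP of size $O((d/\epsilon)^{d/2})$, and on the unit ball of $\mathcal W^{k,\infty}$ with a depth-$2k$ network of LPs of size $O(\epsilon^{-d/k})$. We prove the following. *(1)* One program with $n\ge n_0(d,k)$ variables and $m\ge n$ constraints has worst-case error of exact order $(mn^2\log(em/n))^{-k/d}$, so its optimal size is $\Theta(\epsilon^{-d/(3k)})$. *(2)* Two LPs in sequence attain $(mn^3\log(em/n))^{-k/d}$, and hence size $\Theta(\epsilon^{-d/(4k)})$. *(3)* Further depth, indefinite quadratic objectives and binary variables do not improve this order. *(4)* For even $k$ the dependence on $d$ is sharp too: on the unit ball of $C^2$ the two optimal sizes are $(\Theta(d)/\epsilon)^{d/6}$ and $(\Theta(d)/\epsilon)^{d/8}$. *(5)* We also find the exact orders under a sparsity budget, at bounded width and for continuously chosen weights, and we bound empirical entropy numbers by a polynomial in the size.

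## 1 Introduction

A parametric linear program defines a function of its input through its minimizer:

$$
\pi(x)=\arg\min_{z\in\mathbb R^n}\{c^\top z:\ Az\le b+Ux\},\qquad x\in X:=[0,1]^d, \tag{1}
$$

where $A$ has $m$ rows. Jin, Khattar, Kaushik, Sel and Jia (2023) showed that coordinates of such *solution functions* approximate every smooth function. They measured the cost by the number of variables and constraints, whose sum we call the *size*. Their size estimates are upper bounds, which leaves two questions:

**(1)** what is the best accuracy available with $n$ variables and $m$ constraints?

**(2)** how much is gained by passing the solution of one program to another?

For the first question, the construction of Jin et al. spends one constraint on each tangent plane. We show that each of the $mn$ entries of $A$ can instead describe the target on about $n\log(em/n)$ grid cells, and that the same LP can find and decode the entry it needs. A counting argument shows that no program does better.

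For the second question, each matrix entry of a later program may be an affine function of about $n$ earlier variables. The first program can therefore choose which of about $n$ matrices the second one uses. This gains a factor $n$ in capacity, and we prove that depth gains nothing else.

### 1.1 Why does size matter?

**Optimization layers.** A program embedded in a trainable model is solved in every forward pass (Amos and Kolter 2017; Agrawal et al. 2019). Its dimensions govern the cost of that pass, so one would like to know how to divide a budget among variables, constraints and layers.

**Inverse parametric programming.** Continuous piecewise affine maps can be written as solutions of parametric programs (Hempel, Goulart and Lygeros 2015). Size bounds say how concise such a description can be when an error is allowed.

### 1.2 Contributions

- We find the approximation error of one program as a function of its variables, constraints and nonzero weights, including the logarithmic factor (Theorem 1). This improves Theorem 1 of Jin et al. and extends it to every integer smoothness.
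- We do the same for networks of any depth and show that depth two is optimal (Theorem 2). This improves their Theorem 2 in both size and depth. Theorems 3 and 4 treat bounded width and continuously chosen weights.
- We find the pseudo-dimension of these classes up to a factor depending only on $d$, and deduce covering number bounds (Theorem 5).

For fixed $d$ and $k$, the sizes compare as follows.

| | Jin et al. | By simulating layered ReLU networks | This paper (optimal) |
|---|---|---|---|
| One LP | $\epsilon^{-d/2}$ for $k=2$ | $\epsilon^{-d/(2k)}$ | $\epsilon^{-d/(3k)}$ |
| Network of LPs | $\epsilon^{-d/k}$, depth $2k$ | $\epsilon^{-d/(2k)}$ | $\epsilon^{-d/(4k)}$, depth $2$ |

### 1.3 Related work

**Programs as approximants.** The closest work is Jin et al. (2023), and we know of no sharper rates stated for solution functions. Simulating circuits by LPs is a classical idea from the theory of P-completeness (see Dobkin, Lipton and Reiss 1979), and our Lemma 1 is a version of it. Hertrich and Loho (2024) relate maxout networks to differences of two LPs. Black et al. (2026) show that such differences describe every $N$-gon with $O(\sqrt N)$ inequalities.

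**Rates for ReLU networks.** Bit extraction is due to Bartlett, Maiorov and Meir (1998), and the variant that extracts several bits at once to Bartlett et al. (2019). It leads to the rate $(WL)^{-2k/d}$ for width $W$ and depth $L$ (Yarotsky 2018; Yarotsky and Zhevnerchuk 2020; Lu et al. 2021; Siegel 2023; Yang 2024). For refinements see Shen, Yang and Zhang (2022), Nagler and Langer (2026) and Nagler (2026). Simulating these networks gives LPs of size $\epsilon^{-d/(2k)}$. The VC bound $O(W^2L^2\log(WL))$ of Bartlett et al. (2019) shows that layered networks cannot give a better exponent. From this literature we borrow bit extraction, the splitting of addresses, and multiplication by sawtooth functions (Yarotsky 2017). We also use the encoding of Taylor polynomials by bounded increments, which goes back to Kolmogorov and Tikhomirov (1959) and was applied to networks by Yarotsky and Zhevnerchuk.

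**Lower bounds and dimension dependence.** We count sign patterns as in Goldberg and Jerrum (1995). Sakaue and Oki (2024) applied this method to the optimal value of one LP by enumerating bases. We extend it to compositions of mixed-binary QPs. The passage from VC dimension to approximation error follows Yarotsky (2017). Our dependence on $d$ comes from Krieg's (2019) work on recovery from samples: Lemma 5 is a constructive form of his recursion, and Lemma 7 uses his bump functions.

## 2 Preliminaries

### 2.1 Model class and error

Let $k\ge1$ be an integer and put $r=\lceil k/2\rceil$. The class $F_{k,d}$ consists of the functions in $\mathcal W^{k,\infty}(X)$ whose partial derivatives of orders $0,\dots,k$ are bounded by one. For a family $\Upsilon$ of functions, set

$$
\mathcal E(\Upsilon)=\sup_{f\in F_{k,d}}\ \inf_{F\in\Upsilon}\|f-F\|_\infty .
$$

Positive constants $c_k,C_k$ depend only on $k$, and $c,C$ are absolute. Their values may change from line to line. Logarithms are natural.

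### 2.2 Programs and networks

A *network* is a sequence of programs

$$
z_t\in\arg\min_{z\in\mathbb R^{n_t}}\{\tfrac12z^\top Q_tz+c_t^\top z:\ A_tz\le b_t\},\qquad t=1,\dots,T, \tag{2}
$$

with $n_t\ge1$ variables and $m_t\ge0$ constraints. Designated constraints may be equalities, and designated variables may be restricted to $\{0,1\}$. The symmetric matrix $Q_t$ may be indefinite.

Each entry of $(Q_t,c_t,A_t,b_t)$ is an affine function of $(x,z_1,\dots,z_{t-1})$. The scalar output is an affine function of $(x,z_1,\dots,z_T)$. The coefficients of all these affine functions, including constant terms, are the *weights*. Affine dependence of the data on the inputs is the canonical form of disciplined parametrized programming (Agrawal et al. 2019), and it covers the constructions of Jin et al.

The network *realizes* $F$ if, for every $x\in X$ and every successive choice of minimizers, all minima are attained and the output is $F(x)$. Its *depth* is the length of the longest chain of programs in which each reads a variable of the preceding one. An *architecture* fixes the numbers $n_t,m_t$, the designations, and the positions at which weights may be nonzero.

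**Definition 1.** For $1\le n\le m\le p\le\infty$, with $n,m$ finite, let $\Upsilon_L(n,m,p)$ be the set of functions realized with depth at most $L$ and, in total, at most $n$ variables, $m$ constraints and $p$ nonzero weights. Put

$$
P_L=\min\{p,\ m\,n^{\min(L,2)}\},\qquad V_L=P_L\cdot n\log(em/n).
$$

Our lower bounds hold for this whole class. Our upper bounds use only LPs with continuous variables, constant objectives and unique solutions.

## 3 Approximation through the lens of table lookup

We treat the constraint matrix as a memory. The program computes from $x$ the address of a block of grid points, reads a few stored numbers, and decodes from them a local approximation of the target. All proofs are in the appendix.

**Theorem 1 (one program).** *There is a threshold $n_0=n_0(d,k)\le C_k^d$ such that, for all $d\ge1$ and $n_0\le n\le m\le p\le\infty$,*

$$
c_k\min\{1,\ d^{k/2}V_1^{-k/d}\}\ \le\ \mathcal E(\Upsilon_1(n,m,p))\ \le\ C_k\,d^{\lceil k/2\rceil}V_1^{-k/d}. \tag{3}
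$$

*The upper bound is attained by a coordinate of the unique solution of an LP of the form (1), with an architecture independent of the target. The lower bound holds for all $n\ge1$.*

Without a sparsity budget, $V_1=mn^2\log(em/n)$. For fixed $n\ge n_0$, accuracy $\epsilon$ therefore takes $\Theta(\epsilon^{-d/k}/\log(1/\epsilon))$ constraints. The lower bound also shows that, with $d+1$ variables, the constraint count of Jin et al. can be improved by at most a logarithmic factor. A polynomial saving requires the number of variables to grow, and $n\asymp m$ is the best choice.

For even $k$, the two sides of (3) agree up to a factor independent of $d$ whenever the minimum is not $1$. For odd $k$ a factor $\sqrt d$ remains.

## 4 The role of depth

### 4.1 Two programs suffice

**Theorem 2 (any depth).** *Let $L\ge2$ and $n_0\le n\le m\le p\le\infty$. Then*

$$
c_k\min\{1,\ d^{k/2}V_2^{-k/d}\}\ \le\ \mathcal E(\Upsilon_L(n,m,p))\ \le\ C_k\,d^{\lceil k/2\rceil}V_2^{-k/d}.
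$$

*The upper bound is attained by at most two LPs with unique solutions, with an architecture independent of the target. The lower bound holds for all $n\ge1$.*

Thus depth does not change the order when $p\le mn$. For $p\ge mn^2$ it multiplies the capacity by $n$.

**Corollary 1 (optimal size).** *Let $S_L(\epsilon)$ be the least size at which networks of depth at most $L$ approximate every $f\in F_{k,d}$ within $\epsilon$. Put $a=3$ if $L=1$ and $a=4$ if $L\ge2$. For all $d\ge1$ and $0<\epsilon<c_k$,*

$$
\Big(\frac{c_k\,d^{k/2}}{\epsilon}\Big)^{d/(ak)}\le S_L(\epsilon)\le\Big(\frac{C_k\,d^{\lceil k/2\rceil}}{\epsilon}\Big)^{d/(ak)} .
$$

For $k=2$, one LP of size $(Cd/\epsilon)^{d/6}$ suffices. Up to the constant $C$, this is the cube root of the bound of Jin et al. A general $f\in C^2$ is handled by scaling. The optimal programs are dense, but they have only $O(\epsilon^{-2d/(3k)})$ weights at depth one and $O(\epsilon^{-3d/(4k)})$ at depth two. Both counts are below $\epsilon^{-d/k}$.

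### 4.2 Networks of bounded width

Following the notation of Jin et al., let $\Upsilon^{W^v,W^c,L}$ be the class realized with $L$ layers, each having at most $W^v$ variables and $W^c$ constraints. A layer may read $x$ and all earlier layers.

**Theorem 3.** *For $L\ge2$ and $n_0\le W^v\le W^c$, the bounds (3) hold for $\mathcal E(\Upsilon^{W^v,W^c,L})$ with $V_1$ replaced by*

$$
L^3(W^v)^3\,W^c\log(eW^c/W^v).
$$

### 4.3 Continuously chosen weights

The constructions above pack many bits into each weight, and the weights depend discontinuously on $f$. Part of the gain survives without this device. Let $\mathcal E_L^{\rm cont}(n,m,p)$ be the infimal worst-case error when an architecture within the budgets $L,n,m,p$ is fixed and its weights must depend continuously on $f\in(F_{k,d},\|\cdot\|_\infty)$.

**Theorem 4.** *For $L\ge1$ and $n_0\le n\le m\le p\le\infty$, the bounds (3) hold for $\mathcal E^{\rm cont}_L(n,m,p)$ with $V_1$ replaced by $P_L$. In the upper bound, the weights are affine functions of finitely many point values of $f$ and its derivatives.*

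The optimal sizes become $\Theta(\epsilon^{-d/(2k)})$ for one LP and $\Theta(\epsilon^{-d/(3k)})$ for two or more.

## 5 Covering number bounds

The pseudo-dimension $\operatorname{Pdim}\Upsilon$ is the largest $M$ for which there are $x_1,\dots,x_M\in X$ and $y_1,\dots,y_M\in\mathbb R$ such that the conditions $F(x_i)>y_i$ take all $2^M$ truth patterns as $F$ ranges over $\Upsilon$. We write $\mathcal N_1(\epsilon,\Upsilon,M)$ for the largest empirical $L_1$ covering number over samples of size $M$.

**Theorem 5.** *For all $L\ge1$ and $1\le n\le m\le p\le\infty$,*

$$
\operatorname{Pdim}\Upsilon_L(n,m,p)\le Cd^2V_L .
$$

*If $n$ exceeds an absolute constant, the pseudo-dimension is at least $cV_L$. Every subclass $\Pi\subseteq\Upsilon_L(n,m,p)$ with values in $[-R,R]$ satisfies, for all $M$ and $0<\epsilon\le R$,*

$$
\log\mathcal N_1(\epsilon,\Pi,M)\le Cd^2V_L\log(eR/\epsilon).
$$

Theorem 4 of Jin et al. treats one program with fixed matrices. Its entropy bound is proportional to $\epsilon^{-2}$, to a squared condition number, and to the number of possible active sets, which can be exponential in the size. Theorem 5 is polynomial in the size, needs no constraint qualification, and lets all weights vary.

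## 6 Conclusion

Approximating $F_{k,d}$ takes size $\Theta(\epsilon^{-d/(3k)})$ with one LP or QP, and $\Theta(\epsilon^{-d/(4k)})$ at any greater depth. These results concern exact solutions of programs with real weights, and the programs we build are not well conditioned. We have not determined the rates under a conditioning constraint, the smallest threshold $n_0$, or the remaining factor $\sqrt d$ for odd $k$.

# Appendix

## A Proofs of the upper bounds in Sections 3 and 4

### A.1 From circuits to programs

A *circuit* is a list of gates, each equal to the maximum of finitely many affine forms in the inputs and the earlier gates. A *two-stage circuit* is a circuit, called the first stage, followed by a second stage of gates. The forms of the second stage may also contain constant multiples of products $yu$, where $y$ is a first-stage gate and $u$ is an earlier second-stage gate. We call such a $u$ a *factor gate*.

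**Lemma 1.** *Let $z_i^*=\max_j(b_{ij}+\sum_{l<i}a_{ijl}z_l^*)$ for $i=1,\dots,n$, where $|a_{ijl}|\le K$ and $K\ge1$. Then $z^*$ is the unique minimizer of $\sum_i(4K+1)^{-i}z_i$ subject to $z_i\ge b_{ij}+\sum_{l<i}a_{ijl}z_l$ for all $i,j$.*

*Proof.* The point $z^*$ is feasible. Let $z$ be feasible and put $v=z-z^*$. The constraint that attains the maximum for $z_i^*$ gives $v_i\ge-K\sum_{l<i}|v_l|$. Hence $v_i\ge|v_i|-2K\sum_{l<i}|v_l|$. For $c_i=(4K+1)^{-i}$ we have $\sum_{i>l}c_i\le c_l/(4K)$, so

$$
\sum_ic_iv_i\ge\sum_l\Big(c_l-2K\sum_{i>l}c_i\Big)|v_l|\ge\frac12\sum_lc_l|v_l|. \qquad\square
$$

A circuit is therefore one LP of the form (1), with a variable for each gate and a constraint for each form.

A two-stage circuit is two LPs. Once the first-stage values are given, the second stage is a circuit whose coefficients are affine in those values. The values are continuous on $X$, so one $K$ serves for all $x$. In both cases, the number of nonzero weights is at most one plus the total number of gates, forms and nonzero coefficients.

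### A.2 Arithmetic and tables

Fix integers $q\ge1$, $w\ge2$ and $1\le\rho_1,\rho_2\le q$, and put $\rho=\rho_1\rho_2$. **In Appendix A, the constant in $O(\cdot)$ is at most $(2d)^{C_k}$.**

A circuit is *small* if it has $O(q)$ gates, $O(w)$ forms per gate and $O(qw)$ nonzero coefficients. A combination of $O(1)$ small circuits is small. A number is *moderate* if its absolute value is at most $w^{O(q)}$. Both $qw\le w^q$ and $2^d$ are moderate, as is any product of $O(1)$ moderate numbers.

**Lemma 2.** *Small circuits can compute the following.*

*(a) Any continuous piecewise affine function of one variable with $O(w)$ pieces. This takes only three gates and $O(w)$ nonzero coefficients, so $O(q)$ such evaluations together are small.*

*(b) For a fixed integer base $2\le b=O(w)$, $D=O(q)$ and any fixed $\eta\in(0,1)$, the base-$b$ digits of $\lfloor y\rfloor$, provided $0\le y<b^D$ and $y-\lfloor y\rfloor\le1-\eta$. In particular, they can compute $\lfloor y\rfloor$ for such $y$, and the quotient and remainder of a moderate nonnegative integer by a fixed positive integer.*

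*(c) The distance $\operatorname{dist}(y,2\mathbb Z)$, for $y$ in a moderate range.*

*(d) Any formula with $O(1)$ additions and multiplications of moderate arguments and constants, to within the reciprocal of any prescribed positive moderate number.*

*Proof.* (a) The function is a difference of two convex piecewise affine functions with $O(w)$ pieces each.

(b) The number $y$ lies in one of the disjoint intervals $[jb^{D-1},(j+1)b^{D-1}-\eta]$, $0\le j<b$. By (a) we can compute $j$. Subtracting $jb^{D-1}$ preserves the fractional part, and we repeat with $D-1$. To divide an integer $i$ by $Q$, take $y=i/Q$ and $\eta=1/(2Q)$.

(c) The function $\sigma(t)=\operatorname{dist}(wt,2\mathbb Z)$ has $w$ pieces on $[0,1]$. It is even and $2$-periodic, so its $D$-th iterate is $\sigma^{\circ D}(t)=\operatorname{dist}(w^Dt,2\mathbb Z)$. Apply this to $t=|y|/w^D\in[0,1]$ with $D=O(q)$.

(d) Let $\phi(t)=t(1-t)$, and let $\phi_w$ be its piecewise affine interpolant at the points $j/w$. On $[0,1]$ we have $\phi=\phi_w+w^{-2}\phi\circ\sigma$. Therefore

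$$
\Big|\phi-\sum_{i=0}^{D-1}w^{-2i}\phi_w\circ\sigma^{\circ i}\Big|\le w^{-2D}.
$$

By rescaling and the identity $4ab=|a+b|^2-|a-b|^2$, a small circuit multiplies moderate numbers to within any $\tau>0$ for which $1/\tau$ is moderate.

Suppose the formula has $\ell=O(1)$ leaves, bounded by a moderate $H\ge2$. All its subformulas are bounded by $H^\ell$. An operation whose arguments have errors at most $\delta\le1$ has error at most $3H^\ell\delta+\tau$. For small enough $\tau$, the final error is thus at most $(4H^\ell)^\ell\tau$, and $(4H^\ell)^\ell$ is moderate. $\square$

Call a two-stage circuit *admissible* if it has $O(q)$ gates, $O(w)$ forms per gate, $O(qw\rho)$ nonzero coefficients and $O(\rho_1)$ factor gates, and contains no products when $\rho_2=1$. The next lemma is the only place where products are introduced.

**Lemma 3 (table lookup).** *For any list $(\mathsf T_i)_{0\le i<R}$ of $R\le qw\rho$ real numbers, an admissible circuit returns $\mathsf T_i$ on input $i$. Given a bound on $\max_i|\mathsf T_i|$, the entries occur as coefficients in the second stage, and nothing else depends on them.*

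*Proof.* Pad the list with zeros. By Lemma 2(b), split $i$ into mixed-radix digits $(i_1,i_2,i_3,i_4)$ with ranges of lengths $\rho_1,\rho_2,q,w$. Compute the indicators

$$
u_j=\max\{0,1-|i_1-j|\}\quad(0\le j<\rho_1),\qquad y_j=\max\{0,1-|i_2-j|\}\quad(0\le j<\rho_2).
$$

The $y_j$ belong to the first stage and the $u_j$ to the second. If $\rho_2=1$, replace $y_0$ by the constant $1$.

Take $\Lambda\ge2\max_i|\mathsf T_i|$. For $0\le j_3<q$, form the gate

$$
G_{j_3}=\max_{0\le j_4<w}\Big\{\Lambda(2j_4i_4-j_4^2)+\sum_{j_1,j_2}\mathsf T(j_1,j_2,j_3,j_4)\,y_{j_2}u_{j_1}\Big\}.
$$

Since $2j_4i_4-j_4^2=i_4^2-(i_4-j_4)^2$, the maximum is attained at $j_4=i_4$. Thus $G_{j_3}=\Lambda i_4^2+\mathsf T(i_1,i_2,j_3,i_4)$. For the same reason,

$$
\max_{0\le j_3<q}\{G_{j_3}+\Lambda(2j_3i_3-j_3^2)\}=\Lambda(i_3^2+i_4^2)+\mathsf T_i .
$$

Compute this maximum by a chain of $q$ gates with at most two forms each. Then subtract the result of the same construction for the zero table. The gates $G_{j_3}$ have $O(qw\rho)$ coefficients in total, and the rest of the circuit is small. $\square$

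### A.3 Storing a smooth function

Define

$$
B_0=2^k+2,\qquad B=2B_0+1,\qquad \gamma=\max\Big\{1,\Big\lfloor\frac{\log w}{\log 2B}\Big\rfloor\Big\},
$$

$$
s=\lfloor(q\gamma)^{1/d}\rfloor,\qquad s'=\lfloor(qw\rho)^{1/d}\rfloor,\qquad N=ss'-1.
$$

Then $c_k\log w\le\gamma\le w$, and $N$ is moderate. Moreover,

$$
(\gamma+1)B^\gamma\le(2B)^\gamma\le\max\{2B,w\}=O(w). \tag{4}
$$

Assume for now that $N\ge1$, and put $h=1/N$.

**Lemma 4.** *Let $1\le l\le k$ and $g\in F_{l,d}$. There is an admissible circuit that, on input $\nu\in\{0,\dots,N\}^d$, returns $g(h\nu)$ to within $2h^l$.*

*Proof.* **Bounded increments.** Consider the scaled Taylor polynomial

$$
\tilde a_\nu(v)=\sum_{|\alpha|<l}h^{|\alpha|-l}\,\frac{\partial^\alpha g(h\nu)}{\alpha!}\,v^\alpha .
$$

Round each coefficient down to an integer to obtain $a_\nu$. Then $|h^la_\nu(0)-g(h\nu)|\le h^l$.

Let $\nu'=\nu\pm e_i$ be a neighboring grid point. The coefficient of $v^\alpha$ in $\tilde a_\nu(v\pm e_i)$ is

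$$
\frac{h^{|\alpha|-l}}{\alpha!}\sum_{j<l-|\alpha|}\frac{(\pm h)^j}{j!}\,\partial_i^j\partial^\alpha g(h\nu).
$$

By Taylor's theorem, it differs by at most $1$ from the coefficient of $v^\alpha$ in $\tilde a_{\nu'}$. Rounding changes this difference by at most $1+\sum_{j<l-|\alpha|}\binom{\alpha_i+j}{j}\le1+2^k$. Hence $a_{\nu'}(v)-a_\nu(v\pm e_i)$ has integer coefficients in $[-B_0,B_0]$.

**Encoding.** Write $\nu=s\mu+\xi$, with block $\mu\in\{0,\dots,s'-1\}^d$ and offset $\xi\in\{0,\dots,s-1\}^d$. List the offsets in snake order $\xi_0=0,\xi_1,\dots,\xi_{s^d-1}$, so that consecutive offsets are neighbors. For a block $\mu$ and $1\le i<s^d$, put

$$
\delta_i(v)=a_{s\mu+\xi_i}(v)-a_{s\mu+\xi_{i-1}}(v+\xi_i-\xi_{i-1})=\sum_{|\alpha|<l}\delta_{i,\alpha}v^\alpha .
$$

For $s^d\le i\le q\gamma$, put $\delta_i=0$ and $\xi_i=0$. Telescoping gives, for $0\le j<s^d$,

$$
a_{s\mu+\xi_j}(v-\xi_j)=a_{s\mu}(v)+\sum_{|\alpha|<l}\ \sum_{i=1}^j\delta_{i,\alpha}(v-\xi_i)^\alpha . \tag{5}
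$$

For each block we store the coefficients of $a_{s\mu}$ and the integers

$$
W_{\mu,\alpha}=\sum_{i=1}^{q\gamma}(\delta_{i,\alpha}+B_0)B^{i-1},\qquad|\alpha|<l .
$$

This takes $O(1)$ tables, each with $(s')^d\le qw\rho$ entries.

**Decoding.** Compute $\mu$ and $\xi$ by Lemma 2(b). Read the stored numbers by Lemma 3, at the address whose base-$s'$ digits are the coordinates of $\mu$. In the same way, find the index $j$ with $\xi=\xi_j$ from a table of length $s^d\le qw$. This last lookup is small, by Lemma 3 with $\rho_1=\rho_2=1$.

By Lemma 2(b) and (4), extract the $q$ digits $D_{\alpha,0},\dots,D_{\alpha,q-1}$ of $W_{\mu,\alpha}$ in base $B^\gamma$. For $0\le t<q$, compute $j_t=\min\{\gamma,\max\{0,j-t\gamma\}\}$.

For fixed $\alpha$ and $t$, the polynomial

$$
\sum_{i=t\gamma+1}^{t\gamma+j_t}\delta_{i,\alpha}(v-\xi_i)^\alpha
$$

is determined by the single integer $(\gamma+1)D_{\alpha,t}+j_t$. By (4), this integer takes $O(w)$ values, so Lemma 2(a) computes each coefficient of the polynomial. There are $O(q)$ such evaluations. Summing them and adding $a_{s\mu}$ gives the exact coefficients of (5).

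These coefficients are $O(N^k+q\gamma s^k)$ and hence moderate. The value of (5) at $v=\xi$ is $a_\nu(0)$. Compute it to within $1$ by Lemma 2(d), and multiply by $h^l$.

All addresses were computed without products. We may therefore take the indicators $y_j$ of all the tables, with the gates they depend on, as one first stage. $\square$

### A.4 Reconstruction between grid points

We use a truncated tensor form of Lidstone interpolation. Define polynomials on $[0,1]$ by

$$
\lambda_0(t)=1-t,\qquad\lambda_{j+1}''=\lambda_j,\qquad\lambda_{j+1}(0)=\lambda_{j+1}(1)=0 .
$$

Then $|\lambda_j|\le8^{-j}$. Also $|\lambda_j'|\le1$, because for $j\ge1$ the derivative has a zero and $|\lambda_j''|\le1$. Consequently,

$$
|\lambda_j(t)|\le1-t\qquad(0\le t\le1). \tag{6}
$$

Put $\psi_j(t)=\lambda_j(|t|)$ for $|t|\le1$, and $\psi_j(t)=0$ otherwise. Set

$$
\mathcal Sf(x)=\sum_{2|\beta|<k}\ \sum_{\nu\in\{0,\dots,N\}^d}h^{2|\beta|}\,\partial^{2\beta}f(h\nu)\prod_{i=1}^d\psi_{\beta_i}(Nx_i-\nu_i).
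$$

**Lemma 5.** *For $f\in F_{k,d}$ we have $\|f-\mathcal Sf\|_\infty\le d^{\lceil k/2\rceil}h^k$.*

*Proof.* Let $I_j$ be piecewise affine interpolation in the variable $x_j$ with mesh $h$. Let $\mathcal G_jg$ solve $\partial_j^2u=g$ on each mesh interval, with zero values at the endpoints. In the uniform norm, $\|I_j\|\le1$ and $\|\mathcal G_j\|\le h^2/8$. Define $\mathcal S_k^0f=f$ and

$$
\mathcal S_k^jf=\sum_{\beta\in\mathbb N_0^j,\ 2|\beta|<k}(\mathcal G_j^{\beta_j}I_j)\cdots(\mathcal G_1^{\beta_1}I_1)\,\partial^{2\beta}f .
$$

In one variable, $\mathcal G^bIg(x)=h^{2b}\sum_\nu g(h\nu)\psi_b(Nx-\nu)$. Hence $\mathcal S=\mathcal S_k^d$.

We show that $\|f-\mathcal S_k^jf\|_\infty\le j^{\lceil k/2\rceil}h^k$, by induction on $k$ and $j$. The case $j=0$ is trivial. For $k\le2$,

$$
f-\mathcal S_k^jf=I_j(f-\mathcal S_k^{j-1}f)+(f-I_jf),
$$

and $\|f-I_jf\|_\infty\le h^k$, which gives the claim.

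For $k\ge3$ we have $f-I_jf=\mathcal G_j\partial_j^2f$. Separating the terms with $\beta_j=0$ gives

$$
f-\mathcal S_k^jf=I_j(f-\mathcal S_k^{j-1}f)+\mathcal G_j(\partial_j^2f-\mathcal S_{k-2}^j\partial_j^2f).
$$

Since $\partial_j^2f\in F_{k-2,d}$, the norm is at most $((j-1)^r+j^{r-1})h^k\le j^rh^k$. $\square$

**Proposition 1.** *There is an integer $1\le\Gamma\le C_k^d$, independent of $q,w,\rho_1,\rho_2$, such that every $f\in F_{k,d}$ is approximated uniformly on $X$ to within*

$$
C_k\,d^r\,(q^2w\rho\log w)^{-k/d} \tag{7}
$$

*by a two-stage circuit with at most $\Gamma q$ gates, $\Gamma w$ forms per gate, $\Gamma qw$ forms in total and $\Gamma\rho_1$ factor gates. The associated LPs have at most $\Gamma qw\rho$ possibly nonzero weights, in positions independent of $f$. If $\rho_2=1$, the circuit has no products.*

*Proof.* If $N=0$, then $q^2w\rho\gamma<4^d$, and the zero function satisfies (7). Otherwise

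$$
h\le\frac2{ss'}\le8\,(q^2w\rho\gamma)^{-1/d},
$$

so it suffices to achieve error $C_kd^rh^k$.

For a parity vector $\kappa\in\{0,1\}^d$, put

$$
\omega_i=\frac{Nx_i+1-\kappa_i}{2},\qquad\nu_i=\kappa_i+2\lfloor\omega_i\rfloor,\qquad t_i=\operatorname{dist}(Nx_i-\kappa_i,2\mathbb Z).
$$

Then $Nx_i-\nu_i=2(\omega_i-\lfloor\omega_i\rfloor)-1$ and $t_i=|Nx_i-\nu_i|$. Every other integer of parity $\kappa_i$ is at distance at least $1$ from $Nx_i$. Therefore

$$
\mathcal Sf(x)=\sum_{2|\beta|<k}\ \sum_\kappa h^{2|\beta|}\,\partial^{2\beta}f(h\nu)\,\Psi_{\beta,\kappa},\qquad\Psi_{\beta,\kappa}=\prod_i\lambda_{\beta_i}(t_i). \tag{8}
$$

If some $\nu_i=N+1$, then $t_i=1$ and the term is read as zero. The values of $t_i$ for $\kappa_i=0$ and $\kappa_i=1$ add up to $1$. By (6), it follows that $\sum_\kappa|\Psi_{\beta,\kappa}|\le1$.

Let $\eta=h^k/(5\cdot2^d)$, whose reciprocal is moderate. Compute each term of (8) as follows.

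1. Compute the $t_i$ exactly by Lemma 2(c).
2. Apply the circuit of Lemma 2(b), with this $\eta$, to each $\omega_i$. This gives a tentative value of $\nu$.
3. Pass it to the circuit of Lemma 4 for $g=\partial^{2\beta}f$ and $l=k-2|\beta|$, and clip the result to $[-1,1]$.
4. Multiply by $h^{2|\beta|}\Psi_{\beta,\kappa}$, to within $\eta$, by Lemma 2(d).

Suppose that all $t_i<1-2\eta$. Then step 2 is exact and $\nu$ lies in the grid, so the error of the term is at most $2h^k|\Psi_{\beta,\kappa}|+\eta$. Otherwise (6) gives $|\Psi_{\beta,\kappa}|\le2\eta$. Because of the clipping, the error is then at most $5\eta$, whatever step 2 returned.

For each $\beta$, these errors sum over $\kappa$ to at most $3h^k$. There are at most $(d+1)^{r-1}$ indices $\beta$. With Lemma 5, the total error is at most $(d^r+3(d+1)^{r-1})h^k$.

The circuit adds up $2^dO(1)$ admissible circuits working in parallel, so their first stages can be merged. All the counts hold with $\Gamma=2^dO(1)\le C_k^d$. The target affects only the table entries, $\Lambda$ and $K$. $\square$

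### A.5 Upper bounds in Theorems 1–4

Set $n_0=4\Gamma^2$. We use repeatedly that $\Gamma^{k/d}\le C_k$.

**Theorems 1 and 2.** It suffices to treat $L\in\{1,2\}$. Choose

$$
q=\Big\lfloor\frac n{2\Gamma}\Big\rfloor,\qquad w=\Big\lfloor\frac{2m}n\Big\rfloor,\qquad\rho_1=\min\Big\{q,\Big\lfloor\frac pm\Big\rfloor\Big\}.
$$

Take $\rho_2=1$ if $L=1$, and $\rho_2=\min\{q,\lfloor p/(m\rho_1)\rfloor\}$ if $L=2$. Then $\Gamma q\le n$, $\Gamma qw\le m$ and $\Gamma qw\rho\le m\rho\le p$. By Lemma 1, the circuit of Proposition 1 is a network of the required form within the budgets.

Moreover, $q\ge n/(4\Gamma)$, $w\ge\max\{2,m/n\}$ and $\rho\ge\min\{q^L,p/(2m)\}$. Hence

$$
qw\rho\ge\frac{P_L}{(4\Gamma)^3},\qquad q^2w\rho\log w\ge\frac{V_L}{3(4\Gamma)^4}. \tag{9}
$$

Substituting into (7) proves both upper bounds. $\square$

**Theorem 3.** Choose

$$
\rho_1=\Big\lfloor\frac{W^v}{4\Gamma^2}\Big\rfloor,\qquad q=\rho_2=\rho_1\lfloor L/2\rfloor,\qquad w=\Big\lfloor\frac{2W^c}{W^v}\Big\rfloor .
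$$

Cut each stage into at most $\lfloor L/2\rfloor$ runs of at most $\Gamma\rho_1$ consecutive gates. Begin each second-stage run with copies of the factor gates that lie in earlier runs, and use these copies in its products. Every product is now an input of the run times a gate of the run, so Lemma 1 turns each run into one LP.

This LP has at most $2\Gamma\rho_1\le W^v$ variables and $2\Gamma^2\rho_1w\le W^c$ constraints. Finally,

$$
q^2w\rho=\rho_1^4\lfloor L/2\rfloor^3w\ge c\,\Gamma^{-8}L^3(W^v)^3W^c ,
$$

and (7) gives the bound. $\square$

**Theorem 4.** Use the parameters chosen for Theorems 1 and 2, but take $N+1=\lfloor(qw\rho)^{1/d}\rfloor$. Repeat the proof of Proposition 1, and in step 3 read $\partial^{2\beta}f(h\nu)$ directly from a table. The error is at most $C_kd^r(qw\rho)^{-k/d}$, and (9) applies.

We may take $\Lambda=2$ and one $K$ for all $f$. The weights are then affine in the values $\partial^{2\beta}f(h\nu)$ with $2|\beta|<k$. These values are continuous on $(F_{k,d},\|\cdot\|_\infty)$: the class is compact in $C^{k-1}(X)$, so the uniform and $C^{k-1}$ topologies agree on it. $\square$

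**Remark 1 (a polynomial threshold).** If $d^{\lceil k/2\rceil}$ is replaced by $d^k$ in the upper bounds, one can take $n_0\le(2d)^{C_k}$. To see this, replace the parity classes by a median, as in Lu et al. (2021) and Siegel (2023).

For $j=0,\dots,2d$, compute $\nu_i=\lfloor Nx_i+j/(2d+1)\rfloor$ by Lemma 2(b) with $\eta=1/(2d+1)$. Each coordinate can fail for at most one $j$, so at least $d+1$ of these grid points are correct. At each point, retrieve the derivatives of order below $k$ by Lemma 4, and evaluate the Taylor polynomial at $x$ by Lemma 2(d). The correct points give $f(x)$ to within $C_kd^kh^k$, and therefore so does the median. Sorting takes $O(d^2)$ gates, so now $\Gamma=O(1)$.

## B Proof of the upper bounds in Theorem 5

For a program of the form (2), call the following equations its *rows*: its constraints written as equalities, and the equations $z_i=0$ and $z_i=1$ for every variable. A *basis* is a set of at most $n_t$ rows, written $Ez=g$. If the system

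$$
\begin{pmatrix}Q&E^\top\\E&0\end{pmatrix}\begin{pmatrix}z\\\zeta\end{pmatrix}=\begin{pmatrix}-c\\g\end{pmatrix} \tag{10}
$$

is nonsingular, its solution $z$ is the *candidate* of that basis.

**Lemma 6.** *If the program attains its minimum, then some candidate is a minimizer.*

*Proof.* Choose a minimizer $z$ at which the normals of the satisfied rows have the largest possible rank. Let $Ez=g$ be a maximal subset of these rows with independent normals.

For $v\in\ker E$, the point $z+\tau v$ satisfies every row that $z$ satisfies. It therefore keeps all equalities and binary values, and is feasible for small $|\tau|$. Hence $(Qz+c)^\top v=0$ and $v^\top Qv\ge0$.

Suppose that $v^\top Qv=0$ for some nonzero $v\in\ker E$. The objective is then constant on the line $z+\tau v$. Some coordinate row has a normal that is not orthogonal to $v$, and no row with such a normal is satisfied at $z$. Move along the line to the nearest point at which a row with such a normal is satisfied. This point is feasible, is a minimizer, and has larger rank, which is a contradiction.

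Thus $Q$ is positive definite on $\ker E$. Since $E$ has full row rank, (10) is nonsingular. Since $Qz+c\perp\ker E$, its solution is $z$. $\square$

We use two published bounds.

- **Sign patterns** (Warren 1968; Goldberg and Jerrum 1995, Corollary 2.1). Any $S\ge P$ real polynomials of degree at most $D$ in $P$ variables, where $D\ge1$, have at most $(8eDS/P)^P$ sign vectors in $\{-,0,+\}^S$.
- **Packing** (Haussler 1995). In a class of $[0,1]$-valued functions of pseudo-dimension $D$, a set that is $\epsilon$-separated in an empirical $L_1$ metric, $0<\epsilon\le1$, has at most $e(D+1)(2e/\epsilon)^D$ elements.

**Counting architectures.** There are at most $2^n$ choices of $(n_t)$, at most $2^{m+n}$ choices of $(m_t)$, and at most $2^{m+n}$ designations. This gives at most $32^m$ choices in all.

The programs have $\sum_t(n_t^2+n_t+m_tn_t+m_t)\le4mn$ data entries. Each entry has $d+1$ weights at depth one, and at most $d+1+n$ in general. Including the output, there are at most $5(d+2)mn^{\min(L,2)}$ weight positions. Put

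$$
P=\min\{p,\ 5(d+2)mn^{\min(L,2)}\},\qquad\text{so that}\quad m\le P\le5(d+2)P_L . \tag{11}
$$

The nonzero weights lie in one of at most $(5e(d+2)n^2)^P$ sets of at most $P$ positions. It therefore suffices to consider $(160e(d+2)n^2)^P$ architectures, each with a weight vector $\theta\in\mathbb R^P$.

**One input.** Fix an architecture, an input $x$ and a threshold $y$. For each program in turn, choose the first basis, in a fixed order, whose candidate has the least objective among the feasible candidates. If $\theta$ realizes $F$, then Lemma 6 shows that this procedure selects minimizers, so its output is $F(x)$.

For each $t$, a sequence of bases for programs $1,\dots,t$ is a set of at most $n$ out of at most $m+2n$ rows. The number of such sequences is at most

$$
Z:=(3em/n)^n,\qquad\text{and}\qquad Z\ge m\ge n .
$$

Along a fixed sequence, the candidates are rational functions of $\theta$. Suppose that those of the first $t-1$ programs have a common denominator, and that it and the numerators have degree at most $D_{t-1}$, where $D_0=0$. After clearing this denominator, (10) has order at most $2n_t$ and entries of degree at most $D_{t-1}+1$. By Cramer's rule we may take

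$$
D_t=D_{t-1}+2n_t(D_{t-1}+1),\qquad\text{so}\qquad D_t+1=\prod_{i\le t}(2n_i+1)\le3^n .
$$

The procedure, and the truth of $F(x)>y$, are determined by the signs of the following quantities, taken over all sequences of bases:

- the determinants of the cleared systems (10);
- the residuals of all rows at each candidate;
- the difference between the objectives of two candidates that follow the same earlier bases;
- the output minus $y$.

Each is a quotient of polynomials of degree at most $6\cdot3^n$, and its denominator is nonzero whenever the procedure consults it. Its sign is then the sign of the numerator times the denominator. So it suffices to know the signs of at most

$$
n(Z+3mZ+Z^2)+Z\le6Z^4
$$

polynomials of degree at most $12\cdot3^n$.

**Many inputs.** If $M\ge P$ points are shattered, the sign pattern bound gives

$$
2^M\le\Big(C(d+2)\,n^2\,3^nZ^4\,\frac MP\Big)^P .
$$

Since $u\log2-\log u\ge0.3u$ for $u>0$, we obtain

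$$
M\le CP\big(n\log(em/n)+\log(d+2)\big)\le Cd^2V_L .
$$

If $M<P$, the same bound follows from (11). This bounds the pseudo-dimension.

A maximal separated set is a cover, so the covering bound follows from the packing bound after rescaling $[-R,R]$ to $[0,1]$. $\square$

## C Proofs of the lower bounds and of Corollary 1

**Lemma 7.** *For every $M\ge1$ there are points $x_1,\dots,x_M\in X$ and a linear map $\sigma\mapsto f_\sigma$ that sends $[-1,1]^M$ into $F_{k,d}$, such that $f_\sigma(x_i)=\sigma_iH_M$, where*

$$
H_M\ge c_k\min\{1,\ d^{k/2}M^{-k/d}\}.
$$

*Proof.* The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}\le(5/\sqrt d)^d$. Put $R=\min\{1,\sqrt d\,M^{-1/d}/10\}$. The balls of radius $2R$ around a maximal $2R$-separated subset of $X$ cover $X$. That subset therefore has at least $(\sqrt d/(10R))^d\ge M$ points, and we choose $M$ of them.

Fix a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=1$ that vanishes on $[1/2,\infty)$, and let $\varphi(x)=\chi(\|x\|_2^2)$. A partial derivative of $\varphi$ of order at most $k$ is a sum of at most $C_k$ terms. Each term is a derivative of $\chi$ times a monomial with coefficient at most $C_k$. These derivatives are thus bounded independently of $d$. The functions

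$$
f_\sigma(x)=c_kR^k\sum_i\sigma_i\,\varphi\big((x-x_i)/R\big)
$$

have the required properties, because the summands have disjoint supports and $R\le1$. $\square$

**Theorems 1 and 2.** Let $M=\lfloor Cd^2V_L\rfloor+1$, with $C$ from Appendix B. If $\mathcal E(\Upsilon_L(n,m,p))<H_M$, then approximants of the functions $f_\sigma$, $\sigma\in\{-1,1\}^M$, shatter $x_1,\dots,x_M$. This is impossible, so the error is at least $H_M$. The lower bounds follow because $(2Cd^2)^{k/d}\le C_k$. $\square$

**Remark 2.** The networks in Theorem 2 of Jin et al. are allowed to fail on a null set. Our lower bounds are unaffected by this relaxation. Appendix B uses a network only at the sample points, and these can be moved slightly to avoid $2^M$ null sets.

**Theorem 3.** Each layer has at most $4W^vW^c$ data entries. Each entry, and the output, has at most $(d+2)LW^v$ weights. Hence

$$
\Upsilon^{W^v,W^c,L}\subseteq\Upsilon_L\big(LW^v,\ LW^c,\ 5(d+2)L^2(W^v)^2W^c\big).
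$$

Apply Theorem 2 and $(5(d+2))^{k/d}\le C_k$. $\square$

**Theorem 4.** We use the argument of DeVore, Howard and Micchelli (1989). The architecture has at most $P$ weights, with $P$ as in (11). Let $\theta(f)\in\mathbb R^P$ be a continuous choice of weights, and take $M=P+1$. By the Borsuk–Ulam theorem, some $\sigma$ on the boundary of $[-1,1]^M$ satisfies $\theta(f_\sigma)=\theta(-f_\sigma)$. The same function then approximates both $f_\sigma$ and $-f_\sigma$, so one of the two errors is at least $\|f_\sigma\|_\infty\ge H_M$. Since $M\le6(d+2)P_L$, the bound follows. $\square$

**Theorem 5.** Consider networks that read only the first coordinate of $x$. For $n\ge n_0(1,1)$, the upper bounds in Theorems 1 and 2 approximate $F_{1,1}$ to within $C/V_L$. Lemma 7 with $d=k=1$ gives $H_M\ge c/M$. Hence $M$ points are shattered whenever $M<cV_L/C$. The pseudo-dimension is also at least $1$, so it is at least an absolute constant times $V_L$. $\square$

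**Corollary 1.** A network of size at most $S$ belongs to $\Upsilon_L(S,S,\infty)$, for which $V_L=S^a$. For $\epsilon<c_k$, the lower bounds therefore force $\epsilon\ge c_kd^{k/2}S^{-ak/d}$, which is the left inequality.

For the right inequality, take $p=\infty$ and

$$
n=m=\max\big\{n_0,\ \lceil(C_kd^r/\epsilon)^{d/(ak)}\rceil\big\}.
$$

Theorems 1 and 2 give error at most $\epsilon$. Since $n_0\le C_k^d$, the size $2n$ satisfies the stated bound after enlarging $C_k$. $\square$
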